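# Compact Causal Explanations for Stratified Datalog: The Treedepth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Thapa and Staab express the minimum contingency of a fact in stratified Datalog as a minimum over compatible pairs of prime implicants, of which there may be exponentially many. We strengthen this characterization. For every fixed safe stratified program, the pairs for all candidate facts and all observed states are the paths of one layered graph, whose width is bounded in terms of the treedepth of the data. On bounded treedepth, this gives all responsibilities, the robustness radius, and an optimal pair for a given cause in linear time. The width bound is a tower of exponentials, and we prove its height optimal up to an additive constant. On every subgraph-closed class of unbounded treedepth, some program requires graphs of superpolynomial size. Even on paths, there are fixed positive programs for which cause recognition is NP-complete and responsibility is W[P]-complete in the contingency size. Unless P = NP, polynomial-time solvability for all fixed programs on instances with $n$ facts ends at treedepth $\log^*n-\log^*\log^*n\pm O(1)$.

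## 1 Introduction

An explanation of a rule-based decision should say which facts matter and how much. With negation, a fact may become decisive only after other facts have been inserted or deleted. Thapa and Staab (2026b, Theorem 3) determine the least number of such changes by pairing a prime implicant of the observed outcome with a compatible prime implicant of the opposite outcome. We ask when this minimum can be found without listing the pairs.

Consider the program

$$
\begin{aligned}
\mathsf{covered}(x)&\leftarrow \mathsf{signed}(x,y),\\
\mathsf{open}&\leftarrow \mathsf{item}(x),\neg\mathsf{covered}(x),\\
\mathsf{release}&\leftarrow\neg\mathsf{open}.
\end{aligned}
$$

Let $a_1,\dots,a_r$ be fixed items, and let the facts $\mathsf{signed}(a_i,b_i)$ and $\mathsf{signed}(a_i,c_i)$ be mutable and initially absent. A signature becomes decisive for $\mathsf{release}$ once the other $r-1$ items are covered, so its responsibility is $1/r$. A prime condition for release chooses one signature per item. A prime condition against release excludes both signatures of one item. There are thus $r2^r$ pairs, although the data consist of $r$ disjoint paths on three vertices.

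Here the pairs can be described one item at a time. It is less clear that this is possible for recursive programs, which can compare distant parts of the data. Thapa and Staab leave open how to compute compatible pairs without enumeration, and whether treewidth or contingency size yields parameterized algorithms. We show that, for unrestricted programs, the governing parameter is treedepth.

The paper makes three contributions: (i) Section 4 represents all compatible pairs by one graph, of linear size for a fixed program and bounded treedepth, in which minimum contingencies are shortest paths; (ii) Section 5 reproduces every intervention response of a fixed program on a path, and also at treedepth $\log^*n-\log^*\log^*n+O(1)$, by adding a fixed set of positive linear rules; and (iii) Section 6 derives the matching lower bounds and a dichotomy for subgraph-closed classes. In particular, treewidth and contingency size together do not give fixed-parameter tractability for all programs unless FPT = W[P].

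## 2 Related Work

Causes and responsibility for query answers go back to Meliou et al. (2010). Bertossi and Salimi (2017) prove NP-completeness for positive Datalog and give a tractable case of cause recognition for guarded programs and bounded treewidth. Thapa and Staab characterize causality by minimal supports for positive programs (2026a) and by prime pairs for stratified programs (2026b). Thapa (2026) extends the pairing to the well-founded semantics and proves hardness on graphs of bounded degree. We instead bound the representation of the whole family of pairs, with no syntactic restriction on the program, and determine how far the bound extends.

Treewidth governs tractable lineages for monadic second-order (MSO) queries (Amarilli, Bourhis, and Senellart 2016). Amarilli et al. (2017) compile a guarded fragment of Datalog to tree automata, and observe that general Datalog is not regular at treewidth one. Coudert and Madre (1992) represent prime implicants implicitly by decision diagrams. Proposition 3 follows that idea and supplies a width bound for pairs.

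Our upper bound caps the number of equivalent subtrees, as is done for MSO on shallow trees (Gajarský and Hliněný 2015; Elberfeld, Grohe, and Tantau 2016). We combine this with a pebble argument for Datalog (Kolaitis and Vardi 1995). Nested encodings of numbers are due to Frick and Grohe (2004), and Lampis (2014) uses them for trees of bounded height. There the formula that compares two numbers depends on the height. Our encoding is compared by one positive linear program at every height. The size lower bound uses the permutation-matrix argument for read-once branching programs (Krause, Meinel, and Waack 1991).

## 3 Datalog and Interventions

We use the setting of Thapa and Staab (2026b). Unless stated otherwise, programs are safe and stratified and have the perfect-model semantics. A program is *positive* if it has no negation. It is *linear* if each rule has at most one body atom whose predicate is mutually recursive with the head (Abiteboul, Hull, and Vianu 1995).

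**Definition 1.** An *instance* $(\Pi,D^{\mathsf x},\mathcal U,E,A)$ consists of a program, a finite set of exogenous facts, a disjoint finite nonempty set of mutable extensional atoms, an observed state $E\subseteq\mathcal U$, and a ground intensional goal. For a state $F\subseteq\mathcal U$, the *response* $\mathsf{ans}(F)\in\{0,1\}$ is the truth value of $A$ over $D^{\mathsf x}\cup F$.

Let $b=\mathsf{ans}(E)$. A *contingency* for $\tau\in\mathcal U$ is a set $\Gamma\subseteq\mathcal U\setminus\{\tau\}$ with

$$\mathsf{ans}(E\triangle\Gamma)=b,\qquad \mathsf{ans}(E\triangle\Gamma\triangle\{\tau\})=1-b.$$

The least size of a contingency is $\kappa_E(\tau)$, where $\min\emptyset=\infty$. The atom $\tau$ is a *cause* if this value is finite, and its *responsibility* is $1/(1+\kappa_E(\tau))$. The *robustness radius* $\mathsf{Rob}(E)$ is the least number of toggles that changes the outcome. Removing one atom from a smallest such set of toggles leaves a contingency for that atom. Conversely, a contingency together with its atom changes the outcome. Hence

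$$\mathsf{Rob}(E)=1+\min_\tau\kappa_E(\tau).\tag{1}$$

We view states as maps $\mathcal U\to\{0,1\}$ and *terms* as maps $\mathcal U\to\{0,1,*\}$. A state satisfies a term if it agrees with every entry other than $*$. A term is a *$b$-implicant* if all its satisfying states have outcome $b$. It is *prime* if replacing any entry $0$ or $1$ by $*$ destroys this property. Terms $C,C'$ *clash* at $u$ if $\{C(u),C'(u)\}=\{0,1\}$.

**Definition 2.** A *prime pair* $(C^0,C^1)$ consists of a prime $0$-implicant and a prime $1$-implicant that clash at exactly one atom $\tau$, the *pivot*. It is *oriented at $E$* if $C^b(\tau)=E(\tau)$ for $b=\mathsf{ans}(E)$. Its *cost* is the size of

$$\Gamma_E(C^0,C^1)=\{u\ne\tau\mid 1-E(u)\in\{C^0(u),C^1(u)\}\}.$$

The oriented pairs with pivot $\tau$ are exactly the compatible pairs of Thapa and Staab. Their characterization reads as follows.

**Proposition 1** (Thapa and Staab 2026b, Theorem 3). *The value $\kappa_E(\tau)$ is the least cost of a prime pair that has pivot $\tau$ and is oriented at $E$. For each such pair, $\Gamma_E(C^0,C^1)$ is a contingency.*

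We call a pair attaining this minimum *optimal*.

The *size* of an instance is $n=|D^{\mathsf x}|+|\mathcal U|$. Its *Gaifman graph* has the constants of $D^{\mathsf x}\cup\mathcal U$ as vertices and joins two constants if they share a fact. An *elimination forest* is a rooted forest on these vertices in which every edge of the graph joins a vertex to one of its ancestors. The *treedepth* is the least $d\ge1$ for which some elimination forest has at most $d$ vertices on each branch.

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We write

$$X(d)=\exp_d(d),\qquad \theta(n)=\min\{d\ge1\mid X(d)\ge n\}.$$

Since $\log^*X(d)=d+\log^*d$, we have $\theta(n)=\log^*n-\log^*\log^*n+O(1)$. Running times refer to a word RAM, and their hidden constants may depend on the program.

## 4 Compact Causal Representation

We replace the explicit family of pairs by a graph.

**Definition 3.** A *pair graph* consists of an ordering $u_1,\dots,u_N$ of $\mathcal U$ and a directed multigraph with layers $V_0,\dots,V_N$. Each arc leads from some $V_{i-1}$ to $V_i$ and has a label in $\{0,1,*\}^2$, which gives the entries of two terms at $u_i$. Reading the labels must be a bijection from the $V_0$–$V_N$ paths to the prime pairs. The *width* is $\max_i|V_i|$.

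The definition involves neither the observed state nor a candidate atom.

**Theorem 1.** *Fix a safe stratified program, and consider an instance of size $n$ and treedepth at most $d$.*

1. *The instance has a pair graph of width $O(X(d+3))$, which can be constructed in time $O(X(d+3)\,n)$.*
2. *For any observed state $E$, this graph yields $\mathsf{Rob}(E)$ and the values $\kappa_E(\tau)$ for all $\tau\in\mathcal U$ in total time $O(X(d+3)\,n)$.*
3. *An optimal pair and a minimum contingency for any given cause then take $O(n)$ further time.*

The height of the tower is independent of the program, and in particular of its number of strata.

The proof has two steps. An *ordered diagram* of width $w$ consists of sets $Q_0=\{\sigma_0\},Q_1,\dots,Q_N$ of size at most $w$, transitions $\delta_i:Q_{i-1}\times\{0,1\}\to Q_i$, and an output map $o$ on $Q_N$. It evaluates a state $F$ by reading $F(u_1),\dots,F(u_N)$.

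**Proposition 2.** *For every program there is a constant $c$ such that, on instances of treedepth at most $d$, the response has an ordered diagram of width $w=\exp_{d+1}(cd^c)$. The diagram can be constructed in time $w^{O(1)}n$.*

A rule with $p$ variables cannot distinguish $p$ equivalent sibling subtrees from a larger number. This remains true under recursion and negation. A depth-first traversal therefore needs only a stack of bounded records.

**Proposition 3.** *An ordered diagram of width $w$ for the response can be converted, in time $2^{O(w)}N$, into a pair graph of width at most $2\cdot9^w$.*

Whether a literal can be dropped depends on the entries both before and after it. We make this test local by storing one set of diagram nodes computed forwards and one computed backwards.

The argument also covers recursion through negation. Under the well-founded semantics the response has three values. For distinct values $b,b'$, a *$b\to b'$ contingency* is defined as above, with $b'$ in place of $1-b$ (Thapa 2026).

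**Corollary 1.** *Fix a safe program with arbitrary negation under the well-founded semantics, and distinct truth values $b,b'$. On instances of treedepth at most $d$ with observed outcome $b$, the minimum $b\to b'$ contingency sizes of all atoms can be computed in time $O(X(d+3)\,n)$.*

## 5 Paths and Shallow Instances

We next show that two restrictive classes of data already carry every response. Let $m$ be the number of constants in $D^{\mathsf x}\cup\mathcal U$. We may assume $m\ge1$.

**Theorem 2.** *For every program $\Pi$ and each of the two conditions below, there are a program $\widehat\Pi\supseteq\Pi$ and a polynomial-time map from instances of $\Pi$ to instances of $\widehat\Pi$ that satisfy the condition. The map gives a bijection $u\mapsto\widehat u$ between the mutable atoms such that $\mathsf{ans}(F)=\widehat{\mathsf{ans}}(\widehat F)$ for every state $F$.*

1. *The new Gaifman graph is a path.*
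2. *The new instance has treedepth at most $\theta(m)+2$ and size at least $m$.*

*The added rules are positive and linear, and the added recursive predicates are binary.*

The translation thus preserves prime pairs, contingencies, responsibilities, and robustness.

Both encodings give each occurrence of a constant a private copy of its number. The added rules recover the database by testing these numbers for equality. On a path, unary notation suffices.

For the second condition, we write numbers in binary and encode the bit positions recursively. A direct comparison would need a stack of pending tests. We avoid the stack by letting two pointers advance alternately, each checking the next position of the other. The ancestors of the two pointers then determine all pending tests.

## 6 Complexity

For a fixed program, the problems Cause, Responsibility, and Robust ask whether $\kappa_E(\tau)<\infty$, $\kappa_E(\tau)\le k$, and $\mathsf{Rob}(E)\le k$, respectively.

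**Theorem 3.** *Let $\mathcal K$ be either the class of instances whose Gaifman graph is a path, or the class of instances of treedepth at most $\theta(n)+2$. Each statement holds for some fixed program whose recursive predicates have arity at most two.*

1. *Cause, Responsibility, and Robust are NP-complete on $\mathcal K$. The program is positive and linear.*
2. *Responsibility and Robust, parameterized by $k$, are W[P]-complete on $\mathcal K$. The program is positive.*
3. *For arbitrarily large instances in $\mathcal K$, every pair graph has $2^{n^{\Omega(1)}}$ nodes.*

Theorems 1 and 3 classify all subgraph-closed restrictions on the data.

**Corollary 2.** *Let $\mathcal G$ be a graph class closed under subgraphs, and consider instances with Gaifman graph in $\mathcal G$. The following are equivalent:*

1. *$\mathcal G$ has bounded treedepth;*
2. *every fixed program has pair graphs of bounded width, constructible in linear time;*
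3. *every fixed program has pair graphs of polynomial size.*

*If P ≠ NP, they are also equivalent to Cause being solvable in polynomial time for every fixed program. If FPT ≠ W[P], they are also equivalent to Responsibility being fixed-parameter tractable in $k$ for every fixed program.*

The bounds also match when the treedepth grows with the input.

**Corollary 3.**

1. *For every fixed program, the tasks of Theorem 1 take time $O(n\log n)$ on instances of treedepth at most $\theta(n)-5$.*
2. *For some fixed program, unless P = NP, no algorithm decides Cause in time $X(d-3)\,n^{O(1)}$ on instances of treedepth at most $d$, for all $d\ge4$.*
3. *For some fixed program and all sufficiently large $d$, some instance of treedepth at most $d$ has no pair graph of width less than $X(d-2)$.*

Thus seven additional levels lead from near-linear time for every program to NP-hardness for a positive linear program.

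Binary recursion is needed for the hardness on paths, unless P = NP. This is a routine consequence of known results on MSO.

**Proposition 4.** *Fix a treewidth bound and a program whose recursive predicates have arity at most one. Given $\tau$, the value $\kappa_E(\tau)$ and, if it is finite, an optimal pair can be computed in linear time.*

## 7 Conclusion

For a fixed stratified program, all compatible prime pairs are the paths of one graph whose width is bounded in terms of treedepth. Among subgraph-closed classes, bounded treedepth is exactly the condition under which every program has such graphs of polynomial size. The tower in the bound is unavoidable, so practical algorithms for deeper data must exploit the particular program.

We leave open the complexity at the six treedepth bounds from $\theta(n)-4$ to $\theta(n)+1$. We also do not classify the individual programs with binary recursion that remain tractable on bounded treewidth.

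## Extended Proofs

### Proof of Proposition 1

We recall the argument of Thapa and Staab, since Corollary 1 reuses it. For an oriented pair with pivot $\tau$, let $\Gamma=\Gamma_E(C^0,C^1)$. The terms do not clash outside $\tau$. Hence $E\triangle\Gamma$ satisfies $C^b$, and toggling $\tau$ gives a state satisfying $C^{1-b}$. So $\Gamma$ is a contingency.

Conversely, given a contingency $\Gamma$, choose prime implicants satisfied by $E\triangle\Gamma$ and by $E\triangle\Gamma\triangle\{\tau\}$. They force different outcomes, so they clash, and they can clash only at $\tau$. The pair is oriented, and every atom counted by its cost lies in $\Gamma$. ∎

### Proof of Proposition 2

We encode each state as a labelled tree, show that a bounded type determines the answer, and compute that type in one traversal.

*Normalization.* Mark each constant of $\Pi$ by a fresh exogenous unary predicate. In each rule, replace the constant by a variable required to satisfy that predicate. Mark the arguments of $A$ in the same way, and add one rule that derives a nullary goal from $A$. This adds $O(1)$ unary facts and changes neither the response nor the treedepth.

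We may therefore assume that $\Pi$ is constant-free and that the goal is nullary. Let $p\ge1$ bound all arities and the number of variables in each rule.

*Labelled trees.* An elimination forest of height at most $d$ can be found in time $2^{O(d^2)}n$ (Reidl et al. 2014). Add a common root of depth $0$, so that the constants have depths $1,\dots,d$.

The constants of a fact are pairwise adjacent and hence lie on one branch. The *home* of the fact is its deepest constant, or the root if the fact is nullary. The *shape* of $R(a_1,\dots,a_r)$ is $(R,\operatorname{depth}(a_1),\dots,\operatorname{depth}(a_r))$. Home and shape determine the fact.

For a state $F$, label each node by the shapes of the facts of $D^{\mathsf x}\cup F$ whose home it is. Let $\mathrm{Sh}_j$ be the set of shapes with largest depth $j$, the nullary shapes forming $\mathrm{Sh}_0$. Conversely, every tree whose nodes of depth $j$ are labelled by subsets of $\mathrm{Sh}_j$ defines a database. By safety, nodes that occur in no fact do not affect evaluation.

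*Types.* Let $\mathcal T_{d+1}=\emptyset$ and

$$\mathcal T_j=2^{\mathrm{Sh}_j}\times\{0,\dots,p\}^{\mathcal T_{j+1}}\qquad(0\le j\le d).$$

The *type* of a node of depth $j$ is the element of $\mathcal T_j$ that records its label and the number of its children of each type, capped at $p$.

*The root type determines the answer.* Take two labelled trees with the same root type. The *closure* of a tuple of nonroot nodes consists of the root, the entries, and their ancestors. Write $\bar a\sim\bar a'$ if some type-preserving isomorphism of the rooted closures maps $\bar a$ to $\bar a'$. The empty tuples are related. The relation is preserved by selecting, permuting, or repeating corresponding entries.

Suppose $\bar a\sim\bar a'$ via $f$, where $\bar a$ has fewer than $p$ distinct entries. We claim that each nonroot node $v$ has a partner $v'$ with $\bar av\sim\bar a'v'$. If $v$ lies in the closure, take $f(v)$.

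Otherwise, let $x$ be the lowest ancestor of $v$ in the closure, and let $y$ be the child of $x$ towards $v$. The closure contains some number $e\le p-1$ of children of $x$ with the type of $y$, and $x$ has at least $e+1$ such children. Since $e+1\le p$, so does $f(x)$, and exactly $e$ of them lie in the other closure. Map $y$ to an unused one. Continue down to $v$, each time choosing a child of the required type. This proves the claim, and the same holds with the trees exchanged.

Call a pair of relations, one in each database, *invariant* if related tuples agree on membership. Extensional relations are invariant, because membership is determined by ancestry, depths, and labels within the closure.

Consider a rule whose positive and negated body relations are invariant. Suppose a satisfying assignment yields the head tuple $\bar a$, and $\bar a\sim\bar a'$. Assign the head variables according to $\bar a'$, and use the claim to transfer the other variables one at a time. Every body literal keeps its truth value, so the rule yields $\bar a'$ in the second database.

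Rule applications and unions therefore preserve invariance. Evaluate each stratum in both databases for the same, sufficiently large, number of rounds. By induction, every relation is invariant, including the nullary goal.

*Counting types.* Let $s$ be the number of extensional predicates and $q=p(s+1)d^p$. Then $q$ bounds both $p$ and the number of shapes. Put

$$t_0=2^q,\qquad t_{j+1}=2^{2qt_j}.$$

Since $2^q(p+1)^{t_j}\le t_{j+1}$, we have $|\mathcal T_{d-j}|\le t_j$. Since $t_{j+1}\ge pt_j^2$, induction gives

$$\prod_{j<d}pt_j\le t_d.\tag{2}$$

Using $4q\le2^{2q}$, we obtain $4qt_0\le2^{3q}$ and $4qt_{j+1}\le2^{4qt_j}$. Hence $4qt_j\le\exp_{j+1}(3q)$, and

$$t_d^2=2^{4qt_{d-1}}\le\exp_{d+1}(3q)\le w$$

for a suitable constant $c$.

Each root type is realized by the tree that has exactly the recorded numbers of children at every node. By (2), this tree has at most $(d+1)t_d\le w$ nodes. Evaluating $\Pi$ on these trees tabulates the answers for all root types in time $w^{O(1)}$.

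*The diagram.* Traverse the tree depth-first with a stack of types. On entering a node, push the type that has its exogenous shapes and zero counts. Read the mutable atoms whose home is this node, and add the shapes of those present. Then visit the children. On leaving a nonroot node, pop its record, which is now its type, and increment the corresponding capped count of its parent. At the end, look up the answer for the root type.

The order of the steps and the stack length at each step do not depend on $F$. Let $u_i$ be the $i$th atom read, and let $Q_i$ consist of all stacks of the length reached just after reading it. By (2), $|Q_i|\le t_d^2\le w$.

The transition $\delta_i$ composes the steps after $u_{i-1}$ up to and including the reading of $u_i$. The output map performs the remaining steps. There are $O(n)$ steps, and each is tabulated in time $w^{O(1)}$. The time for finding the forest is also $w^{O(1)}n$. ∎

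### Proof of Proposition 3

We represent each prime family separately and then take a product. For $S\subseteq Q_{i-1}$ and $a\in\{0,1\}$, let $\delta_i(S,a)$ be the image of $S$ under input $a$. Let $\delta_i(S,*)=\delta_i(S,0)\cup\delta_i(S,1)$.

*A local test for primality.* Fix an outcome $b$ and a term with entries $a_1,\dots,a_N$. Define

$$
\begin{aligned}
S_0&=\{\sigma_0\},& S_i&=\delta_i(S_{i-1},a_i),\\
T_N&=o^{-1}(b),& T_{i-1}&=\{\sigma\mid\delta_i(\{\sigma\},a_i)\subseteq T_i\}.
\end{aligned}\tag{3}
$$

The set $S_i$ contains the nodes reached by completions of the first $i$ entries. The set $T_i$ contains the nodes from which every completion of the remaining entries gives $b$.

The term is therefore a $b$-implicant exactly when $S_i\subseteq T_i$ for one, equivalently every, $i$. Replacing $a_i$ by $*$ gives a $b$-implicant exactly when $\delta_i(S_{i-1},*)\subseteq T_i$.

*One prime family.* Let layer $i$ of a graph $G^b$ consist of the pairs $(S,T)$ with $S\subseteq T\subseteq Q_i$. Require $S=\{\sigma_0\}$ in layer $0$ and $T=o^{-1}(b)$ in layer $N$. Each layer has at most $3^w$ nodes. Include an arc labelled $a$ from $(S,T)$ in layer $i-1$ to $(S',T')$ in layer $i$ when

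1. $S'=\delta_i(S,a)$;
2. $T=\{\sigma\mid\delta_i(\{\sigma\},a)\subseteq T'\}$; and
3. $a=*$ or $\delta_i(S,*)\not\subseteq T'$.

On a path through all layers, the first two conditions force the nodes to be those given by (3) for its labels. The node condition says that the term is a $b$-implicant, and the third condition says that it is prime. Conversely, (3) supplies a path for each prime $b$-implicant. These paths thus correspond bijectively to the prime $b$-implicants.

*Pairs.* Take the layerwise product of $G^0$ and $G^1$, and add one bit to each node. The bit is $0$ in the first layer and $1$ in the last. An arc labelled $(0,1)$ or $(1,0)$ must change it from $0$ to $1$, and every other arc preserves it. The resulting paths are exactly the pairs of primes with one clash. The width is at most $2\cdot9^w$, and testing all possible arcs takes time $2^{O(w)}N$. ∎

### Proof of Theorem 1

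*Item 1.* Propositions 2 and 3 give width $2^{O(w)}$ and time $2^{O(w)}n$, where $w=\exp_{d+1}(cd^c)$. For a larger constant $c'$, the factor $2^{O(w)}$ is at most $\exp_{d+2}(c'd^{c'})$. For all but finitely many $d$, we have $c'd^{c'}\le2^d$, and the factor is then at most $\exp_{d+3}(d)\le X(d+3)$. The remaining values of $d$ affect only the constant.

*Item 2.* Compute $b=\mathsf{ans}(E)$ with the ordered diagram. Consider an arc for $u_i$ labelled $(a^0,a^1)$, and call it a *pivot arc* if its entries clash. Delete a pivot arc if $a^b\ne E(u_i)$, and otherwise give it weight $0$. Give any other arc weight $1$ if $1-E(u_i)\in\{a^0,a^1\}$, and weight $0$ otherwise.

The remaining $V_0$–$V_N$ paths are the oriented pairs, and their weights are their costs. One forward and one backward pass compute the distances $\alpha(v)$ from $V_0$ and $\beta(v)$ to $V_N$. By Proposition 1,

$$\kappa_E(u_i)=\min\{\alpha(v)+\beta(v')\mid v\to v'\text{ is a remaining pivot arc for }u_i\}.$$

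All these values take time $2^{O(w)}N$ in total. Equation (1) gives the robustness radius.

*Item 3.* Store a minimizing arc with each distance. Following these arcs in both directions from a best pivot arc gives an optimal pair in $O(N)$ steps. The arcs of weight $1$ on this path give a minimum contingency. ∎

### Proof of Corollary 1

The well-founded model is computed in polynomial time by the alternating fixpoint (Van Gelder 1993). Each round is a least-fixpoint evaluation in which negated intensional atoms are read from the previous round, starting with empty relations. Every round preserves invariance as in the proof of Proposition 2. Hence the root type determines the three-valued response, and we obtain the same diagram with three outputs.

The proofs of Propositions 1 and 3 use only that the two outcomes are distinct. The distance computation of Theorem 1 therefore applies to $b$ and $b'$. ∎

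### Proof of Theorem 2

We reduce the task to an equality test and then implement that test in each class. All auxiliary predicates and vertices are fresh.

*Common construction.* Give the constants distinct *keys* $0,\dots,m-1$. Keep each constant $a$ as a vertex with the fact $\mathsf{Elem}(a)$.

For each $\varphi=R(a_1,\dots,a_r)\in D^{\mathsf x}\cup\mathcal U$, create a vertex $z_\varphi$ and *ports* $v_{\varphi,1},\dots,v_{\varphi,r}$. The port $v_{\varphi,j}$ has the key of $a_j$. Replace $\varphi$ by the unary atom $\widehat\varphi=\widehat R(z_\varphi)$, which is mutable exactly when $\varphi$ is. All other new facts are exogenous. Make $R$ intensional, with the rule

$$R(x_1,\dots,x_r)\leftarrow\widehat R(z),\ \bigwedge_{j=1}^r\bigl(\mathsf{Arg}_j(z,v_j),\mathsf{Ok}(v_j,x_j),\mathsf{Elem}(x_j)\bigr).\tag{4}$$

We will ensure two properties:

- For $j\le r$, the atom $\mathsf{Arg}_j(z_\varphi,v)$ holds exactly for $v=v_{\varphi,j}$.
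- For a port $v$ and an original constant $a$, the atom $\mathsf{Ok}(v,a)$ holds exactly when their keys agree.

At state $\widehat F$, the rules (4) then derive exactly $D^{\mathsf x}\cup F$. Placing the strata of $\Pi$ above the added rules preserves the response.

*Item 1.* Each port or constant $v$ with key $i$ starts a segment $v=y_0,\dots,y_i$, with facts $\mathsf{Next}(y_j,y_{j+1})$ for $j<i$ and $\mathsf{End}(y_i)$. List the segments of the constants first. Then, for each $\varphi$, list $z_\varphi$ followed by the segments of its ports in order. Join the last vertex of each piece to the first vertex of the next by a $\mathsf{Gap}$ fact. The Gaifman graph is a path with $O(nm)$ vertices. Add

$$
\begin{aligned}
\mathsf{Ok}(x,y)&\leftarrow\mathsf{End}(x),\mathsf{End}(y),\\
\mathsf{Ok}(x,y)&\leftarrow\mathsf{Next}(x,x'),\mathsf{Next}(y,y'),\mathsf{Ok}(x',y'),\\
\mathsf{Tail}(x,x)&\leftarrow\mathsf{End}(x),\\
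\mathsf{Tail}(x,e)&\leftarrow\mathsf{Next}(x,x'),\mathsf{Tail}(x',e),\\
\mathsf{Arg}_1(z,v)&\leftarrow\mathsf{Gap}(z,v),\\
\mathsf{Arg}_{j+1}(z,v')&\leftarrow\mathsf{Arg}_j(z,v),\mathsf{Tail}(v,e),\mathsf{Gap}(e,v').
\end{aligned}
$$

The predicate $\mathsf{Ok}$ tests equal distance to the ends of two segments, and $\mathsf{Tail}$ finds the end of a segment. Both required properties follow.

*Item 2, the trees.* Let $H=\theta(m)$, and put

$$K_H=m,\qquad K_h=\max\{1,\lceil\log_2K_{h+1}\rceil\}\quad(0\le h<H).$$

Downward induction gives $K_h\le\exp_h(H)$, so $K_0\le H$.

Each port and each original constant is the root of its own tree. A node $x$ of level $h$ has two keys $\operatorname{in}(x),\operatorname{out}(x)\in\{0,\dots,K_h-1\}$. A root has level $H$, is marked $\mathsf{Top}$, and has both keys equal to its given key.

The keys of a node $v$ of level $h+1$ have $K_h$ bits. For each $0\le i<K_h$, give $v$ two children of level $h$:

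| Child | in-key | out-key | Mark |
|---|---|---|---|
| $i$th out-child | $i$ | $i$ | bit $i$ of $\operatorname{out}(v)$ |
| $i$th in-child | $i$ | $(i+1)\bmod K_h$ | bit $i$ of $\operatorname{in}(v)$ |

Record the two kinds of children by $\mathsf{Out}(v,\cdot)$ and $\mathsf{In}(v,\cdot)$, and both kinds by $\mathsf{Child}(v,\cdot)$. Record the marks by $\mathsf{Bit}_0$ and $\mathsf{Bit}_1$. The out-child with $i=0$ is also marked $\mathsf{First}$, and the in-child with $i=K_h-1$ is marked $\mathsf{Last}$.

A node $x$ of level $0$ is a leaf. It has an $\mathsf{InPtr}$ fact to its ancestor of level $\operatorname{in}(x)+1$, and an $\mathsf{OutPtr}$ fact to its ancestor of level $\operatorname{out}(x)+1$. These ancestors exist because $K_0\le H$. Finally, store $\mathsf{Arg}_j(z_\varphi,v_{\varphi,j})$ as a fact.

Placing $z_\varphi$ above its ports gives an elimination forest of height at most $H+2$. Each tree has at most

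$$\prod_{h<H}3K_h\le(3+3\log_2m)^H$$

nodes. Since $H=O(1+\log^*m)$, the construction takes polynomial time. The $\mathsf{Elem}$ facts give size at least $m$.

*Item 2, the rules.* The rules

$$
\begin{aligned}
\mathsf{Same}(x,y)&\leftarrow\mathsf{Top}(x),\mathsf{Top}(y),\\
\mathsf{Same}(x',y')&\leftarrow\mathsf{Same}(x,y),\mathsf{Child}(x,x'),\mathsf{Child}(y,y')
\end{aligned}
$$

define equality of levels. With one copy of (d) and (f) for each $\varepsilon\in\{0,1\}$, add

$$
\begin{aligned}
&\text{(a)}&\mathsf{Try}(x,y)&\leftarrow\mathsf{Top}(x),\mathsf{Top}(y),\\
&\text{(b)}&\mathsf{Ok}(x,y)&\leftarrow\mathsf{Try}(x,y),\mathsf{OutPtr}(x,v),\mathsf{InPtr}(y,v'),\mathsf{Same}(v,v'),\\
&\text{(c)}&\mathsf{Try}(x',y')&\leftarrow\mathsf{Try}(x,y),\mathsf{Out}(x,x'),\mathsf{First}(x'),\mathsf{In}(y,y'),\\
&\text{(d)}&\mathsf{Try}(y',x'')&\leftarrow\mathsf{Ok}(x',y'),\mathsf{Bit}_\varepsilon(x'),\mathsf{Bit}_\varepsilon(y'),\mathsf{Out}(x,x'),\mathsf{Out}(x,x''),\\
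&\text{(e)}&\mathsf{Try}(x',y'')&\leftarrow\mathsf{Ok}(y',x'),\mathsf{In}(y,y'),\mathsf{In}(y,y''),\\
&\text{(f)}&\mathsf{Ok}(x,y)&\leftarrow\mathsf{Ok}(x',y'),\mathsf{Bit}_\varepsilon(x'),\mathsf{Bit}_\varepsilon(y'),\mathsf{Last}(y'),\mathsf{Out}(x,x'),\mathsf{In}(y,y').
\end{aligned}
$$

These rules do not depend on $H$. They are linear, because $\mathsf{Same}$ does not depend on $\mathsf{Try}$ or $\mathsf{Ok}$. Below, for a pair $(x,y)$, we write $x_i$ for the out-children of $x$ and $y_i$ for the in-children of $y$.

*Item 2, completeness.* We show by induction on their common level that, if $\mathsf{Try}(x,y)$ is derived and $\operatorname{out}(x)=\operatorname{in}(y)$, then $\mathsf{Ok}(x,y)$ is derived. At level $0$, rule (b) applies.

At level $h+1$, consider the sequence

$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_{K_h-1},\ y_{K_h-1}.$$

The out-key of each member equals the in-key of the next, and $x_i$ and $y_i$ carry the same bit. Rule (c) derives $\mathsf{Try}(x_0,y_0)$. The induction hypothesis turns $\mathsf{Try}$ into $\mathsf{Ok}$ for any two consecutive members. Rules (d) and (e) alternately derive $\mathsf{Try}$ for the next consecutive pair. At the last pair, rule (f) derives $\mathsf{Ok}(x,y)$.

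*Item 2, soundness.* Define *active* pairs from the top level downwards. All pairs of roots are active. If $(x,y)$ is active at level $h+1$, then for all $i,j<K_h$:

- $(x_i,y_j)$ is active if $\operatorname{out}(x)$ and $\operatorname{in}(y)$ agree on all bits below $i$;
- $(y_i,x_j)$ is active if they agree on all bits up to and including $i$.

No other pair is active. An active pair below the top has the first form exactly when its first member is an out-child. In either form, the parents of its members determine $(x,y)$.

Interpret $\mathsf{Try}$ as the set of active pairs. Interpret $\mathsf{Ok}$ as the set of active pairs $(v,v')$ with $\operatorname{out}(v)=\operatorname{in}(v')$. We check that this interpretation satisfies every rule.

- Rules (a) and (c) hold by definition.
- In (b), the two pointers reach the same level, so the keys agree.
- In (d), the $\mathsf{Ok}$ pair is some $(x_i,y_j)$, and equality of keys gives $i=j$. The bits below $i$ agree by activity, and the rule tests bit $i$. Hence every $(y_i,x_l)$ is active.
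- In (e), the $\mathsf{Ok}$ pair is some $(y_i,x_j)$ with $j=(i+1)\bmod K_h\le i+1$. The bits below $j$ therefore agree, so every $(x_j,y_l)$ is active.
- In (f), the argument for (d) applies with $i=j=K_h-1$. All bits agree, so the active pair $(x,y)$ satisfies $\operatorname{out}(x)=\operatorname{in}(y)$.

The least model is contained in this interpretation. Together with rule (a) and completeness, this shows that $\mathsf{Ok}$ holds between two roots exactly when their keys agree. ∎

### Proof of Theorem 3

Theorem 2 preserves responses, positivity, and linearity. It increases the size polynomially and adds only binary recursion. Its output lies in $\mathcal K$, since $\theta$ is monotone. It therefore suffices to prove the lower bounds on arbitrary data, for programs with at most unary recursion.

Membership in NP follows by guessing the toggled atoms and evaluating the program. With parameter $k$, the guess has $O(k\log n)$ bits, which gives membership in W[P].

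*Item 1.* Use the program

$$
\begin{aligned}
\mathsf{Sat}(c)&\leftarrow\mathsf{Start}(c),\\
\mathsf{Sat}(c')&\leftarrow\mathsf{Sat}(c),\mathsf{Succ}(c,c'),\mathsf{Has}(c',l),\mathsf{True}(l),\\
\mathsf{Goal}&\leftarrow\mathsf{Switch},\mathsf{Sat}(c),\mathsf{Final}(c),\\
\mathsf{Goal}&\leftarrow\mathsf{Opp}(l,l'),\mathsf{True}(l),\mathsf{True}(l').
\end{aligned}
$$

Given a CNF formula, chain its clauses by $\mathsf{Succ}$ after a dummy $\mathsf{Start}$ element, and mark the last clause $\mathsf{Final}$. Let $\mathsf{Has}$ record the literals of each clause, and let $\mathsf{Opp}$ pair complementary literals. The mutable atoms are $\mathsf{Switch}$ and all $\mathsf{True}(l)$, and $E=\emptyset$.

The contingencies for $\mathsf{Switch}$ are exactly the consistent sets of literals that meet every clause. This reduces satisfiability to Cause, and to Responsibility with $k=|\mathcal U|$.

With $\mathsf{Opp}$ empty, the same construction encodes an arbitrary set family. Then $\mathsf{Rob}(E)$ is one more than the minimum size of a hitting set, so Robust is NP-hard.

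*Item 2.* Deciding whether a monotone circuit has a satisfying assignment with $k$ true inputs is W[P]-complete (Flum and Grohe 2006, Chapter 3). We may assume that gates have fan-in two and that there are at least $k$ inputs. By monotonicity, we may ask for at most $k$ true inputs. Store the circuit exogenously and use

$$
\begin{aligned}
\mathsf{Val}(g)&\leftarrow\mathsf{True}(g),\\
\mathsf{Val}(g)&\leftarrow\mathsf{Or}(g,h),\mathsf{Val}(h),\\
\mathsf{Val}(g)&\leftarrow\mathsf{And}(g,h,h'),\mathsf{Val}(h),\mathsf{Val}(h'),\\
\mathsf{Goal}&\leftarrow\mathsf{Switch},\mathsf{Output}(g),\mathsf{Val}(g).
\end{aligned}
$$

The mutable atoms are $\mathsf{Switch}$ and $\mathsf{True}(g)$ for the input gates $g$. At $E=\emptyset$, the value $\kappa_E(\mathsf{Switch})$ is the minimum weight of a satisfying assignment, and $\mathsf{Rob}(E)$ is larger by one.

*Item 3.* For $m\ge2$, take exogenous facts $\mathsf{Idx}(i)$ and mutable atoms $\mathsf{Switch}$ and $M(i,j)$, where $1\le i,j\le m$. Use

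$$
\begin{aligned}
\mathsf{Eq}(x,x)&\leftarrow\mathsf{Idx}(x),\\
\mathsf{Row}(x)&\leftarrow M(x,y),\\
\mathsf{Bad}&\leftarrow\mathsf{Idx}(x),\neg\mathsf{Row}(x),\\
\mathsf{Bad}&\leftarrow M(x,y),M(x',y),\neg\mathsf{Eq}(x,x'),\\
\mathsf{Goal}&\leftarrow\mathsf{Switch},\neg\mathsf{Bad}.
\end{aligned}
$$

The goal holds exactly when $\mathsf{Switch}$ is present and $M$ is a permutation matrix. No two true states differ in a single atom, so the prime $1$-implicants are these $m!$ complete assignments. Each forms a prime pair with the prime $0$-implicant $\neg\mathsf{Switch}$.

Take any pair graph, and let $r=\lfloor m/2\rfloor$. On the path of the pair for a permutation $\pi$, let $v_\pi$ be the node just after the second term has read its $r$th present $M$-atom.

Suppose $v_\pi=v_\rho$. The prefix for $\pi$ followed by the suffix for $\rho$ is a path, so its second term is again a permutation matrix. The prefix for $\pi$ therefore uses exactly the rows and columns missed by the suffix for $\rho$. These are the rows and columns of the prefix for $\rho$.

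All permutations assigned to one node thus map a fixed $r$-set onto a fixed $r$-set. There are at most $r!(m-r)!$ of them. Consequently, the graph has at least

$$\binom mr\ge\frac{2^m}{m+1}\tag{5}$$

nodes. The translated instances have size $m^{O(1)}$, which proves the claim. ∎

### Proof of Corollary 2

Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 1 also shows that condition 1 implies both algorithmic conditions.

A depth-first search forest is an elimination forest whose branches are paths of the graph. Hence a class of unbounded treedepth has members containing arbitrarily long paths. If the class is closed under subgraphs, it contains every path. Item 3 of Theorem 3 then refutes condition 3. Items 1 and 2 refute the algorithmic conditions under the respective assumptions. ∎

### Proof of Corollary 3

*Item 1.* If $d\le\theta(n)-5$, then

$$2^{X(d+3)}\le X(d+4)\le X(\theta(n)-1)<n.$$

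Thus $X(d+3)<\log_2n$, and Theorem 1 applies.

*Item 2.* Apply the second encoding of Theorem 2 to the NP-hard instances above. We may assume $m\ge3$. The resulting treedepth is at most $d=\theta(m)+2\ge4$, and

$$X(d-3)=X(\theta(m)-1)<m\le n.$$

The supposed algorithm would therefore decide satisfiability in polynomial time.

*Item 3.* Apply the same encoding to the permutation instance with $m=X(d-2)$. Then $\theta(m)=d-2$, so the treedepth is at most $d$. Every pair graph has $m^2+2$ layers. By (5), its width is at least $2^m/((m+1)(m^2+2))$, which is at least $m$ for large $d$. ∎

### Proof of Proposition 4

Form the structure whose elements are the constants and the facts of $D^{\mathsf x}\cup\mathcal U$, with a binary relation for each argument position. Use unary relations to mark the predicate of each fact, the sets $\mathcal U$ and $E$, the candidate $\tau$, and the constants of the program and goal. The arguments of each fact lie in a common bag of any tree decomposition of the Gaifman graph. Hence the treewidth increases by at most one.

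A state is a set of elements of this structure. Process the strongly connected components of the predicate dependency graph in order. A nonrecursive predicate is first-order definable from earlier predicates. A recursive component has predicates of arity at most one, and by stratification they occur only positively in its rules. Its least fixpoint is MSO-definable by quantifying over all interpretations closed under these rules. The response is therefore MSO-definable.

A term is a pair of sets. The statement that $(C^0,C^1)$ is an oriented prime pair with pivot $\tau$ and that $\Gamma=\Gamma_E(C^0,C^1)$ is thus a fixed MSO formula. On structures of bounded treewidth, one can decide in linear time whether such a formula has a satisfying assignment and, if so, find one that minimizes the size of a free set variable (Arnborg, Lagergren, and Seese 1991; Bodlaender 1996). Minimizing $|\Gamma|$ and applying Proposition 1 completes the proof. ∎
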